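# Learning Graphs from Linear Measurements: Tight Sample Complexity and the Price of High-Degree Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a weighted graph on $n$ nodes from $m$ products of its symmetric matrix with Gaussian vectors. When at most $K$ nodes have degree above $\mu$, Li, Werner and Low proved that $O(\mu\log(n/\mu)+K)$ noiseless products suffice, by a search exponential in $K$. We show that the exact noiseless requirement is $\mu+1$ if $K<\mu$, and $\max\{\mu+2,K\}$ otherwise. With noise, we determine the sample complexity up to absolute constants for all $n,\mu,K$ and every signal-to-noise ratio $s$. A second high-degree node introduces a term of order $\sqrt{n/s}$. When the high-degree nodes dominate the cost and $\min\{\mu,K\}\to\infty$, there is a sharp threshold at $\sqrt{8n\ln\min\{\mu,K\}/s}$. We also give a lower bound for every individual graph, through a fixed-point equation describing how noise accumulates at its nodes. A polynomial-time algorithm attains this bound up to a constant factor and an additive compressed sensing term.

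## 1 Introduction

### 1.1 Background

Many network identification problems take the form

$$\mathbf A=\mathbf B\mathbf Y+\mathbf Z. \tag{1}$$

The $m\times n$ matrices $\mathbf A,\mathbf B$ are observed, $\mathbf Z$ is noise, and the off-diagonal support of the unknown symmetric matrix $\mathbf Y$ is a graph $G$. In a power grid, $\mathbf Y$ is the admittance matrix and the rows of $\mathbf B$ and $\mathbf A$ record voltages and currents. Even a tree can produce dense columns in $\mathbf Y$, so decoding the columns separately is wasteful.

Li, Werner and Low [1] considered graphs with at most $K$ nodes of degree above $\mu$. We call these nodes *hubs*. For Gaussian $\mathbf B$ and $\mathbf Z=0$, their main theorem [1, Theorem 4.1] recovers $\mathbf Y$ from $O(\mu\log(n/\mu)+K)$ measurements by examining up to $\binom nK$ subsets. Their noisy guarantee [1, Theorem 4.2] requires $K\le\mu$ and, for weights of unit size, a signal-to-noise ratio much larger than $n^5/m$. This leaves two questions.

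- *Fundamental trade-offs.* How many measurements are needed at a given noise level, in the worst case and for a given graph?
- *Efficient recovery.* How close can a polynomial-time algorithm come to this number?

### 1.2 Related Work

#### 1.2.1 System Identification in Power Systems

The closest work is [1]. We retain its plan of decoding sparse columns and completing dense ones by symmetry, and its use of Fano's inequality. Rin et al. [2] count the noiseless measurements that determine an admittance matrix supported on a given graph, using rigidity theory. A similar connection for Gaussian graphical models appears in [3]. We borrow the rank-one perturbation used in [2], and the duality between stresses and infinitesimal motions from rigidity theory.

#### 1.2.2 Matrix Sketching

Substituting recovered entries into other columns goes back to Powell and Toint [4]. Becker et al. [5] reconstruct unweighted graphs of bounded degeneracy by peeling exact sketches of neighborhoods. Dasarathy et al. [6] allow an unknown pattern but exclude dense columns.

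For a *known* pattern and exact, freely chosen products, Musco and Ramesh [7], extending [8], show that degeneracy determines the cost of recovery within a factor of two. It also determines the cost of constant-accuracy approximation within a logarithmic factor. They avoid error propagation by using new queries, vanishing on finished nodes, in each round. We use their counting arguments for degenerate patterns. In our model the pattern is unknown, the products are noisy and $\mathbf B$ cannot be chosen. Degeneracy then no longer determines the answer.

#### 1.2.3 Compressed Sensing

A fixed $k$-sparse vector is determined by $k+1$ noiseless Gaussian measurements [9]. With noise, the quantity $\Psi$ of Section 4.2 is familiar from support recovery of a single vector [10, 11]. Our column test uses the splitting and debiasing method of Ndaoud and Tsybakov [12] and the Gaussian width analysis of [13]. Equation (2) below is modeled on the effective interference equation of Tse and Hanly [14].

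### 1.3 Our Contributions

1. *Fundamental trade-offs.* Theorem 3.1 gives a lower bound for each graph. It applies even if the estimator knows the graph up to a matching.
2. *Worst-case sample complexity.* Theorem 4.1 gives the exact noiseless answer. Our main result, Theorem 4.2, gives matching bounds at every noise level, with a sharp constant when the hubs dominate. For example, take $\mu=1$. Three noiseless measurements handle either one or two hubs. At unit signal-to-noise ratio, one hub costs $\Theta(\log n)$ measurements and two cost $\Theta(\sqrt n)$.
3. *Algorithm.* Theorem 3.2 gives a polynomial-time scheme for arbitrary graphs. Without noise, it achieves the bound of [1] with no subset search. At signal-to-noise ratio at most one, it is optimal up to a constant on every graph of bounded degeneracy.

### 1.4 Outline of the Paper

Section 2 fixes the model. Section 3 treats individual graphs, and Section 4 treats graph classes. The theorems are proved in the appendices.

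## 2 Model and Definitions

### 2.1 Notation

The letters $c,C$ denote positive absolute constants that may change between occurrences. The relation $\asymp$ means equality up to such constants. The $j$-th column of $\mathbf A$ is $A_j$, and that of $\mathbf B$ is $b_j$. We write $\mathbf B_S$ for the columns indexed by $S$ and $\mathbf B_S^+$ for the pseudoinverse of this submatrix. Unmarked norms are Euclidean or operator norms, and $\Phi$ is the standard normal distribution function.

For $0\le q\le k$, set $\varphi(q,k)=q\ln(ek/q)$, with $\varphi(0,k)=0$. This function is nondecreasing in both arguments. It is concave, and hence subadditive, in $q$.

### 2.2 Graphical Model

Graphs are simple and have node set $\mathcal V=\{1,\dots,n\}$, with $n\ge3$. The *degeneracy* $d=d(G)$ is the largest minimum degree of a subgraph. The edges can be oriented with all out-degrees at most $d$. For integers $1\le\mu\le n-2$ and $0\le K\le n$, the class $\mathsf C(n,\mu,K)$ consists of the graphs with at most $K$ nodes of degree greater than $\mu$.

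Let $\mathcal L(G)$ be the space of real symmetric matrices supported on the edges of $G$ and the diagonal. For $s>0$, let $\mathsf Y_s(G)$ consist of those $\mathbf Y\in\mathcal L(G)$ with $|Y_{ij}|\ge\sqrt s$ on every edge. As in [1], the weights have no upper bound and the diagonal is arbitrary.

### 2.3 Measurements and Recovery Metric

The matrix $\mathbf Y$ is fixed, and $\mathbf B$ has IID $\mathcal N(0,1)$ entries. Either $\mathbf Z=0$, or $\mathbf Z$ is an independent matrix with IID $\mathcal N(0,1)$ entries. We allow $m>n$. Variances $\sigma_{\rm S}^2$ for $\mathbf B$ and $\sigma_{\rm N}^2$ for $\mathbf Z$, with minimum weight $y_{\min}$, rescale to this model with $s=y_{\min}^2\sigma_{\rm S}^2/\sigma_{\rm N}^2$.

**Definition 2.1.** For a family $\mathsf F$ of graphs, $m^*(\mathsf F,s)$ is the least $m$ for which some estimator, given noisy measurements, returns $G$ with probability at least $2/3$ for all $G\in\mathsf F$ and $\mathbf Y\in\mathsf Y_s(G)$.

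A majority vote reduces the error to $\delta$ at a cost factor of $O(\log(1/\delta))$. Guarantees for $\mathsf C(n,\mu,K)$ apply to the $(\mu,K,\rho)$-sparse distributions of [1], which leave the class with probability at most $\rho$, after adding $\rho$ to the error.

## 3 Fundamental Trade-offs

### 3.1 Characterization of Graphs

A leaf's column determines its edge weight with variance about $1/m$. Subtracting $D$ such estimates from a hub's column leaves noise of variance about $1+D/m$. The hub then passes this noise on to its own neighbors. The following definition records the accumulation.

**Definition 3.1 (Noise profile).** For $r>4d(G)$, let $\tau=\tau^r$ be the least solution in $[1,\infty)^{\mathcal V}$ of

$$\tau_j=1+\frac1r\sum_{i\sim j}\min\{\tau_i,\tau_j\}. \tag{2}$$

Write $\tau_{(k)}$ for its $k$-th largest entry.

**Lemma 1.** *The profile exists and is nonincreasing in $r$. Moreover,*

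$$\sum_j\tau_j\le2n,\qquad \tau_{(k)}\le1+\frac{2n}r\min\Big\{1,\frac{2d}k\Big\}.$$

*Proof.* An orientation with out-degrees at most $d$ shows that $\sum_j\sum_{i\sim j}\min\{t_i,t_j\}\le2d\sum_jt_j$ for every $t\ge0$. Iterate the right side of (2) from the all-ones vector. The iterates increase, are nonincreasing in $r$, and have sum at most $2n$. Their limit is the least solution. Finally, (2) gives $\tau_j-1\le2n/r$ and $\sum_j(\tau_j-1)\le4dn/r$. ∎

**Definition 3.2.** The *noise cost* and *search cost* of $G$ are

$$\mathsf N(G,s)=\min\{r\in\mathbb N:\ r>4d(G),\ \ \tau^r_{(k)}\ln k\le rs\ \text{ for }2\le k\le n\},$$

$$\mathsf S(G)=\max_{\emptyset\ne U\subseteq\mathcal V}\varphi(\bar d_U,|U|),$$

where $\bar d_U$ is the average degree of the subgraph induced on $U$.

Note that $\mathsf N\ge(\ln n)/s$. Since $\bar d_U\le2d$, we also have $\mathsf S\le2\varphi(d,n)$.

**Example 3.1.** Join the roots of two complete $D$-ary trees of fixed depth $p$. For $5\le r\le D$, equation (2) shows that the value $\tau[i]$ at height $i$ satisfies $\tau[0]\le2$ and

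$$(D/r)\,\tau[i-1]\le\tau[i]\le2+2(D/r)\,\tau[i-1].$$

Hence $\tau[i]=\Theta_p((D/r)^i)$. As $D\to\infty$, the constraint $k=2$ is the binding one, and $\mathsf N(G,1)=\Theta_p(n^{1/(p+1)})$. All these graphs have degeneracy one.

### 3.2 Necessary Conditions

Let $\mathsf M(G)$ be the family of graphs whose edge sets differ from that of $G$ in a matching, possibly empty.

**Theorem 3.1 (Converse).** *For every graph $G$ and every $s>0$,*

$$m^*(\mathsf M(G),s)\ge c\,\mathsf N(G,s)-\ln n.$$

*If $s\le1$, then $m^*(\mathsf M(G),s)\ge c\,\mathsf N(G,s)$.*

The proof, in Appendix B, shows that an edge between two noisy nodes can be concealed by adjusting the other weights.

### 3.3 Sufficient Conditions

*1) Peeling scheme.* The inputs are $\mathbf A,\mathbf B,s$ and a parameter $r$. Split the rows into two halves of size $h=\lfloor m/2\rfloor$, marked by one and two primes. Maintain a set $U$ of unfinished nodes, initially $\mathcal V$. Each finished node $i$ has a recorded neighborhood, a level $t_i$, and a column estimate $X_i$ in each half. While $k=|U|\ge1$, perform the following round.

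*Step (a): Subtracting reliable entries.* For $j\in U$, let $P_j$ be its set of finished neighbors, and let $t_j\ge1$ solve

$$t=1+\frac1r\sum_{i\in P_j}\min\{t_i,t\}. \tag{3}$$

The solution is unique because the right side divided by $t$ is strictly decreasing. Put

$$L_j=\{i\in P_j:t_i\le t_j/100\},\qquad M_j=\{j\}\cup(P_j\setminus L_j).$$

In each half, form $R_j=A_j-\sum_{i\in L_j}(X_i)_j\,b_i$.

*Step (b): Decoding and verifying.* For each $j\in U$ with $t_j\ln k\le rs$, set $\gamma_j=4\sqrt{ht_j}$ and compute

$$\hat x\in\arg\min\big\{\|x_{U\setminus\{j\}}\|_1:\ \operatorname{supp}x\subseteq M_j\cup U,\ \|R_j'-\mathbf B'x\|\le\gamma_j\big\}. \tag{4}$$

Discard $j$ for this round if (4) is infeasible or $\|R''_j-\mathbf B''\hat x\|>9\gamma_j$. Otherwise set

$$\tilde x=\hat x+\tfrac1h\mathbf B''^{\top}(R_j''-\mathbf B''\hat x),\qquad Q_j=\{i\in U\setminus\{j\}:|\tilde x_i|>\sqrt s/2\},$$

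and call $j$ *ready* if $\varphi(|Q_j|,k)\le r$.

*Step (c): Finishing a node.* Take the first ready node $j$, declaring failure if there is none. Record its edges to $Q_j$ and freeze $t_j$. With $S_j=M_j\cup Q_j$, set $X_j=\mathbf B_{S_j}^+R_j$ in each half. Remove $j$ from $U$.

The output is the recorded graph and a symmetric matrix $\mathbf X$. Each edge and diagonal entry of $\mathbf X$ is its last estimate from the second half. The scheme solves at most $n^2$ convex programs and $2n$ least-squares problems. It is thus polynomial-time under the usual convention that treats $\ell_1$-minimization as such.

*2) Analysis of the scheme.*

**Theorem 3.2 (Achievability).** *Let $G$ be any graph.*

*(a) Let $\mathbf Y\in\mathsf Y_s(G)$, $r\ge2(\mathsf N(G,s)+\mathsf S(G)+\ln n)$ and $m\ge Cr$. The scheme returns $G$ with probability at least $1-e^{-cm/r}$. Outside a further event of probability at most $1/n$,*

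$$|X_{ij}-Y_{ij}|^2\le C\min\{\tau^r_i,\tau^r_j\}\,\frac{\ln n}m\qquad\text{for all }i,j.$$

*(b) Let $\mathbf Z=0$, $\mathbf Y\in\mathcal L(G)$, $r\ge2(\mathsf S(G)+\ln n)$ and $m\ge Cr$. Run Step (b) on every $j\in U$, with $\gamma_j=0$ and threshold $0$. Then $\mathbf X=\mathbf Y$ with probability at least $1-e^{-cm}$.*

The proof is in Appendix C. One may take $r$ to be a small fixed fraction of $m$, so no knowledge of $G$ is needed.

**Remark 1.** If $s\le1/(d+1)$, or if $s\le1$ and $d$ is bounded, then $\mathsf S+\ln n=O(\mathsf N)$. Theorems 3.1 and 3.2 then match up to a constant, graph by graph. In general $\mathsf S=O(\mathsf N\log n)$. We do not prove that efficient algorithms must pay the search cost.

## 4 Worst-Case Sample Complexity

### 4.1 Noiseless Measurements

**Theorem 4.1 (Noiseless sample complexity).** *Let $\mathbf Z=0$, and put*

$$m_0=\begin{cases}\mu+1,&K<\mu,\\ \max\{\mu+2,K\},&K\ge\mu.\end{cases}$$

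*There is an estimator that recovers each matrix with graph in $\mathsf C(n,\mu,K)$ almost surely if and only if $m\ge m_0$. If $m<\max\{\mu+1,K\}$, every estimator has worst-case error probability one. For the class of all graphs of degeneracy at most $d$, almost sure recovery is possible with $d+2$ measurements.*

The proof is in Appendix D. The estimator uses exhaustive search.

**Remark 2.** Theorem 4.1 contradicts the noiseless lower bound $\Omega(\mu\log(n/\mu))$ stated in [1, Theorem 4.1]. That argument bounds mutual information by the differential entropy of $\mathbf A$ minus that of $\mathbf Z$, and omits the latter when $\mathbf Z=0$. The omitted entropy is $-\infty$, so the bound is vacuous in this case.

### 4.2 Measurements Corrupted by Noise

Put $\kappa=\min\{\mu,K\}$ and

$$\Psi=\max_{1\le\ell\le\mu}\frac{\ell\ln(en/\ell)}{\ln(1+\ell s)},\qquad \Gamma=\mathbf 1_{\{K\ge2\}}\sqrt{\frac{n\ln(1+\kappa)}s},$$

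where $\ell$ ranges over integers.

**Theorem 4.2 (Noisy sample complexity).**

*(a) For all $n,\mu,K$ and $s>0$,*

$$m^*(\mathsf C(n,\mu,K),s)\asymp\mu+K+\Psi+\Gamma.$$

*(b) Suppose $\kappa\to\infty$ and $\mu+K+\Psi=o(\Gamma)$, and fix $\epsilon\in(0,1)$. The minimax error probability tends to zero if $m\ge(1+\epsilon)\sqrt8\,\Gamma$, and to one if $m\le(1-\epsilon)\sqrt8\,\Gamma$.*

The proof is in Appendix E. For instance, if $s=1$ and $\mu=K=\lfloor n^{1/3}\rfloor$, the threshold is $\sqrt{(8/3)\,n\ln n}$.

### 4.3 Applications of Theorem 3.2

*1) Graphs with few hubs or small degeneracy.*

**Corollary 4.1.** *On $\mathsf C(n,\mu,K)$, the peeling scheme succeeds with probability at least $2/3$ from*

$$O\big(\mu\ln(en/\mu)+K+s^{-1}\ln n+\Gamma\big)$$

*measurements. On graphs of degeneracy at most $d$, where $1\le d<n$, it does so from*

$$O\big(d\ln(en/d)+s^{-1}\ln n+\sqrt{n\ln(1+d)/s}\big)$$

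*measurements. Without noise, the terms involving $s$ disappear and the error tends to zero as $n\to\infty$.*

*Proof.* We use the bound $\min\{1,a/k\}\ln k\le C\ln(1+a)$ for $a\ge1$. Together with Lemma 1 and $\mathsf S\le2\varphi(d,n)$, it proves the second claim.

Now let $G\in\mathsf C(n,\mu,K)$, $|U|=k$ and $K'=\min\{K,k\}$. Then $\bar d_U\le2\mu+K'^2/k$ and $\varphi(K'^2/k,k)\le2K'$. Hence $\mathsf S\le2\varphi(\mu,n)+2K$.

Also $d(G)\le\max\{\mu,K\}$. For $r>4(\mu+K)$, equation (2) gives $\tau_j\le2$ at non-hubs. It gives $\tau_u\le2+4D_u/r$ at a hub $u$ with $D_u$ non-hub neighbors. Since $D_u\le n$ and $\sum_uD_u\le\kappa n$, for all $k\ge2$ we have

$$\tau_{(k)}\ln k\le2\ln n+C\,\mathbf 1_{\{K\ge2\}}\,n\ln(1+\kappa)/r.$$

Thus $\mathsf N\le C(\mu+K+s^{-1}\ln n+\Gamma)$, and Theorem 3.2 applies. ∎

**Remark 3.** Let $2\le K\le\mu$ and $m=C\mu\ln(en/\mu)$, as in the noisy theorem of [1]. Corollary 4.1 replaces the requirement $s\gg n^5/m$ by

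$$s\ge C\Big(\frac{\ln n}m+\frac{n\ln(1+K)}{m^2}\Big).$$

By Theorem 4.2, this condition is necessary up to its constant.

*2) Uniform sampling of trees.* The corrected version of [1] gives $O(\log^2n)$ noiseless measurements for a uniformly random tree. Theorem 4.1 reduces this to three. With noise we obtain the following.

**Corollary 4.2.** *For fixed $s$ and any fixed positive error probability, a uniformly random tree can be identified in polynomial time from $O(\log n)$ measurements.*

*Proof.* By the Prüfer correspondence, each degree is distributed as $1+\mathrm{Bin}(n-2,1/n)$. Hence the maximum degree is at most $\ln n$ with probability $1-o(1)$. In that case $\tau^r\le2$ for $r\ge5\ln n$, so $\mathsf N+\mathsf S=O(\log n)$. ∎

## Appendix A. Gaussian Estimates

The first two facts are standard consequences of Gordon's comparison inequalities and Gaussian concentration [13, 15, 16]. The last two are the chi-squared Chernoff bounds and the classical laws of Gaussian regression. Throughout, $\lambda\ge0$.

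**(G1)** Let $g_1,\dots,g_a$ be independent standard Gaussian vectors in $\mathbb R^p$, and let $0\le w_i\le\bar w$ be fixed. With probability at least $1-2e^{-\lambda^2/2}$, every unit vector $y$ satisfies

$$\Big|\Big(\sum_iw_i\langle g_i,y\rangle^2\Big)^{1/2}-\Big(\sum_iw_i\Big)^{1/2}\Big|\le\sqrt{\bar w}\,(\sqrt p+1+\lambda).$$

**(G2)** Let $\mathbf G$ be a standard Gaussian matrix with $h$ rows, $g$ a standard Gaussian vector, and $T$ a fixed closed set of unit vectors. With probability at least $1-e^{-\lambda^2/2}$,

$$\inf_{v\in T}\|\mathbf Gv\|\ge\sqrt{h-1}-\mathbb E\sup_{v\in T}\langle g,v\rangle-\lambda.$$

**(G3)** We have $\mathbb P(\chi^2_\nu\le x\nu)\le(ex)^{\nu/2}$ for $x>0$, and $\mathbb P(\chi_\nu^2\ge x\nu)\le e^{-x\nu/4}$ for $x\ge6$.

**(G4)** Consider least squares with an $h\times p$ standard Gaussian design $\mathbf G$, $p<h$, and independent $\mathcal N(0,\sigma^2)$ errors. The residual sum of squares has law $\sigma^2\chi^2_{h-p}$. Each diagonal entry of $(\mathbf G^\top\mathbf G)^{-1}$ has law $1/\chi^2_{h-p+1}$. Consequently, a given coefficient has absolute error at least $y$ with probability at most $(1+y^2/\sigma^2)^{-(h-p+1)/2}$.

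## Appendix B. Proof of Theorem 3.1

Let $F$ be a nonempty set of non-edges of a graph $G_0$. For $\theta\in\mathbb R^F$, let $\mathbf \Theta(\theta)$ be the symmetric matrix equal to $\theta$ on $F$ and zero elsewhere.

**Lemma 2 (Concealing edges).** *Suppose that, with probability at least $1-\delta$ over $\mathbf B$,*

$$\min_{\mathbf H\in\mathcal L(G_0)}\|\mathbf B(\mathbf \Theta(\theta)+\mathbf H)\|_{\rm F}^2\le J\|\theta\|^2\qquad\text{for all }\theta. \tag{5}$$

*Then every estimator has worst-case success probability at most $\delta+\Phi(\sqrt{sJ}/2)^{|F|}$ over the graphs $G_0+F'$, $F'\subseteq F$.*

*Proof.* By continuity, assume $J>0$. Take $\mathbf Y=\mathbf \Theta(\theta)+\mathbf W$, where $\theta$ is uniform on $\{0,\sqrt s\}^F$ and $\mathbf W$ is an independent isotropic Gaussian element of $\mathcal L(G_0)$. Let the variance of $\mathbf W$ tend to infinity. The minimum weight condition then holds with probability $1-o(1)$.

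Let $\mathbf H(\theta)$ be the minimum-norm minimizer in (5), which is linear in $\theta$. For fixed $\mathbf B$ and $\theta$, the total variation distance between $\mathbf W$ and $\mathbf W+\mathbf H(\theta)$ tends to zero. By dominated convergence, adding $\mathbf H(\theta)$ to $\mathbf Y$ changes the probability of recovering $\theta$ by $o(1)$.

After this change, reveal $\mathbf W$. On the event (5), the estimator observes $T\theta+\mathbf Z$ for a known linear map $T$ with $\|T\|^2\le J$. This observation can be simulated from $\theta+J^{-1/2}g$, with $g$ standard Gaussian: apply $T$ and add Gaussian noise of covariance $\mathbf I-TT^\top/J$. The best probability of recovering $\theta$ from $\theta+J^{-1/2}g$ is $\Phi(\sqrt{sJ}/2)^{|F|}$. ∎

The Gaussian tail lower bound for large $|F|$, and continuity for bounded $|F|$, give an absolute constant $c_0>0$ such that

$$sJ\le c_0\ln(2|F|+1)\quad\Longrightarrow\quad\Phi(\sqrt{sJ}/2)^{|F|}\le0.55. \tag{6}$$

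Now let $m=m^*(\mathsf M(G),s)$.

*Step 1: $d\le2m$.* Otherwise some set $U$ spans more than $m|U|$ edges. The images under $\mathbf B$ of the elementary symmetric matrices of these edges lie in a space of dimension $m|U|$, so they are dependent. Minors are polynomials in $\mathbf B$, so every subfamily has almost surely constant rank. Hence the image of some fixed edge $f$ is almost surely spanned by the others. Lemma 2 with $G_0=G-f$, $F=\{f\}$ and $J=\delta=0$ bounds the success probability by $1/2$, a contradiction.

*Step 2: A weighted inequality.* Put $\bar m=m+\ln n$ and $r=\lceil C_1\bar m\rceil>4d$, where $C_1$ is a large constant. Fix $2\le k\le n$. Let $F$ be a matching of $\lfloor k/2\rfloor$ pairs among the $k$ nodes with the largest values of $\tau=\tau^r$. Put $G_0=G-F$, and orient it with out-degrees at most $d$. With $w_{ij}=\min\{\tau_i,\tau_j\}$, equation (2) gives

$$\sum_{i:\,i\to j}w_{ij}\ge r(\tau_j-1)-(d+1)\tau_j.$$

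Apply (G1) with $\lambda^2=2\ln(60n)$, and use $(a-b)_+^2\ge a^2/2-b^2$. With probability at least $0.9$, the following hold for all $j$ and all $y\in\mathbb R^m$:

$$\sum_{i:\,i\to j}w_{ij}\langle b_i,y\rangle^2\ge\Big(\frac r2(\tau_j-1)-C_2\bar m\tau_j\Big)\|y\|^2,$$

$$\sum_{i:\,j\to i}\langle b_i,y\rangle^2\le C_2\bar m\|y\|^2,\qquad\|b_j\|^2\le C_2\bar m.$$

The constant $C_2$ does not depend on $C_1$.

Let $\mathbf \Lambda$ be an $m\times n$ matrix orthogonal to $\mathbf B\mathcal L(G_0)$. Then $\langle b_i,\Lambda_j\rangle=-\langle b_j,\Lambda_i\rangle$ on every edge of $G_0$. Square this identity, multiply by $w_{ij}$ and sum over the arcs $i\to j$. Group the left side by heads and the right side by tails. Using $w_{ij}\le\tau_i$, we obtain

$$\sum_j\Big(\frac r2(\tau_j-1)-C_2\bar m\tau_j\Big)\|\Lambda_j\|^2\le C_2\bar m\sum_i\tau_i\|\Lambda_i\|^2.$$

For $C_1\ge8C_2$, this implies

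$$\sum_j\tau_j\|\Lambda_j\|^2\le2\|\mathbf \Lambda\|_{\rm F}^2. \tag{7}$$

*Step 3: Duality.* The minimum in (5) equals the supremum of $\langle\mathbf \Lambda,\mathbf B\mathbf \Theta\rangle^2$ over such $\mathbf \Lambda$ with $\|\mathbf \Lambda\|_{\rm F}\le1$. The matrix $\mathbf B\mathbf \Theta$ has squared Frobenius norm at most $2C_2\bar m\|\theta\|^2$. It is supported on columns with $\tau_j\ge\tau_{(k)}$. By (7), condition (5) therefore holds with $J=4C_2\bar m/\tau_{(k)}$ and $\delta=0.1$.

Since $m$ measurements suffice, Lemma 2 and (6) force $sJ>c_0\ln k$. For $C_1\ge4C_2/c_0$, this gives $\tau_{(k)}\ln k\le rs$. As $k$ was arbitrary, $\mathsf N\le r\le C(m+\ln n)$.

*Step 4: The case $s\le1$.* Let $F$ be any matching of $\lfloor n/2\rfloor$ pairs. Draw its entries uniformly from $\{0,\sqrt s\}$, and fix all other entries. Given $\mathbf B$, the optimal success probability is

$$\prod_{ij\in F}\Phi\Big(\tfrac12\sqrt{s(\|b_i\|^2+\|b_j\|^2)}\Big).$$

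The factors are independent and $x\mapsto\Phi(\sqrt x)$ is concave, so the expectation is at most $\Phi(\sqrt{2sm}/2)^{|F|}$. By (6), $2sm>c_0\ln n$. Thus $\ln n\le Cm$, and Step 3 gives $\mathsf N\le Cm$. ∎

## Appendix C. Proof of Theorem 3.2

We first prove part (a).

*Step 1: An ideal run.* Replace Step (b) by an oracle. It sets $Q_j$ to the true neighborhood of $j$ in $U$, and declares $j$ ready exactly when $t_j\ln k\le rs$ and $\varphi(|Q_j|,k)\le r$. The order, levels and sets of this run are deterministic. Its numerical estimates in the two halves are therefore independent.

Induction over rounds gives $t_j\le\tau_j^r$, because the right side of (3) at $t=\tau_j^r$ is at most $\tau_j^r$.

The ideal run never fails. This is clear for $k=1$. For $k\ge2$, at least $k'=\lfloor k/2\rfloor+1$ nodes of $U$ have $|Q_j|\le2\bar d_U$. They all satisfy $\varphi(|Q_j|,k)\le2\mathsf S\le r$. One of them has $\tau_j^r\le\tau^r_{(k')}$, and for this node

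$$t_j\ln k\le2\tau^{\mathsf N}_{(k')}\ln k'\le2\mathsf Ns\le rs.$$

Equation (3) also gives $\sum_{i\in L_j}t_i\le rt_j$ and $|M_j|\le100r+1$. Hence $|S_j|\le102r$ when $j$ is finished.

*Step 2: Propagated noise.* Fix one half and omit its primes. Apply (G1) with $\lambda=\sqrt h/4$, and take a union bound over $O(n^2)$ deterministic sets. Since $h\ge Cr\ge C\ln n$, with probability at least $1-e^{-ch}$ the following hold throughout the ideal run:

$$\big\|\mathbf B_{L_j}\operatorname{diag}(\sqrt{t_i})_{i\in L_j}\big\|\le\tfrac14\sqrt{ht_j},\qquad\sigma_{\min}(\mathbf B_{S_i})\ge\tfrac12\sqrt h,\qquad\|b_i\|\le2\sqrt h. \tag{8}$$

Condition on such a $\mathbf B$. In a given round, let $x^{(j)}$ be the restriction of $Y_j$ to $M_j\cup U$, and put $\xi_j=R_j-\mathbf Bx^{(j)}$. Let $\zeta_i$ be the value of $\xi_i/\sqrt{t_i}$ when $i$ is finished. The error of $X_i$ is $\sqrt{t_i}\,\mathbf B_{S_i}^+\zeta_i$. Therefore

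$$\frac{\xi_j}{\sqrt{t_j}}=\frac{Z_j}{\sqrt{t_j}}-T_j\zeta,\qquad T_j\zeta:=\frac1{\sqrt{t_j}}\sum_{i\in L_j}\sqrt{t_i}\,(\mathbf B_{S_i}^+\zeta_i)_j\,b_i. \tag{9}$$

By (8), every vector $\zeta$ satisfies

$$\|T_j\zeta\|^2\le\frac h{16}\sum_{i\in L_j}(\mathbf B_{S_i}^+\zeta_i)_j^2.$$

Stack the maps $T_j$, each taken from the round in which $j$ is finished, into a map $T$. Summing over $j$ gives

$$\|T\zeta\|^2\le\frac h{16}\sum_i\|\mathbf B_{S_i}^+\zeta_i\|^2\le\frac14\|\zeta\|^2.$$

Since $(\mathbf I+T)\zeta=(Z_j/\sqrt{t_j})_j$ and $t_j\ge1$, the linear map $\mathbf Z\mapsto\zeta$ has norm at most $2$. The same estimate gives $\|T_j\|\le1/2$ in every round. Hence (9) shows that, in every round and conditionally on $\mathbf B$,

$$\xi_j\text{ is a centered Gaussian vector with covariance at most }4t_j\mathbf I. \tag{10}$$

In particular, with probability at least $1-e^{-ch}$, we have $\|\xi_j\|\le\gamma_j$ in all rounds and both halves.

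*Step 3: The tests reproduce the oracle.* Apply the actual Step (b) to a round of the ideal run and a node with $t_j\ln k\le rs$. When (4) is feasible, put $v=x^{(j)}-\hat x$. This vector depends only on the first half. Outside an event of probability $e^{-ch}$,

$$\tfrac12\sqrt h\,\|v\|\le\|\mathbf B''v\|\le2\sqrt h\,\|v\|. \tag{11}$$

Suppose first that the oracle declares $j$ ready. Let $Q$ be its true neighborhood in $U$, and put $q=|Q|$. Since $x^{(j)}$ is feasible, $v$ lies in the fixed cone

$$\big\{v:\ \operatorname{supp}v\subseteq M_j\cup U,\ \ \|v_{U\setminus(Q\cup\{j\})}\|_1\le\|v_Q\|_1\big\}.$$

For unit vectors in this cone and any $a\ge0$,

$$\langle g,v\rangle\le\|g_{M_j\cup Q}\|+a\sqrt q+\Big(\sum_{i\in U}(|g_i|-a)_+^2\Big)^{1/2}.$$

Take $a=\sqrt{2\ln(k/q)}$ and use $\mathbb E(|g_i|-a)_+^2\le e^{-a^2/2}$. If $q=0$, only the first term is needed. The expected supremum is at most $C\sqrt r$. By (G2), $\|\mathbf B'v\|\ge\frac12\sqrt h\|v\|$ outside an event of probability $e^{-ch}$. Since $\|\mathbf B'v\|\le2\gamma_j$, equation (11) gives $\|\mathbf B''v+\xi_j''\|\le9\gamma_j$. Thus $j$ is not discarded.

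Next, any tested node that is not discarded has $\|\mathbf B''v\|\le10\gamma_j$. By (11), it has $\|v\|\le80\sqrt{t_j}$. For $i\in U\setminus\{j\}$,

$$\tilde x_i-Y_{ij}=\Big(\frac{\langle b_i'',\mathbf B''v\rangle}h-v_i\Big)+\frac{\langle b_i'',\xi_j''\rangle}h.$$

Given the first half, the first term is an average of $h$ independent centered variables of subexponential norm at most $C\|v\|$. By Bernstein's inequality, its absolute value exceeds $a\|v\|$ with probability at most $2e^{-ch\min\{a^2,1\}}$. Take $a=\sqrt{s/t_j}/400$. By (8) and (10), the second term is conditionally Gaussian with variance at most $16t_j/h$.

We have $s/t_j\ge(\ln k)/r$ and $\ln k\le r$. Hence, apart from the events already excluded, the probability that $j$ survives and either term exceeds $\sqrt s/5$ in absolute value is at most $3k^{-ch/r}$. If this happens for no $i$, a surviving node receives its true neighborhood in $U$.

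The total probability of all excluded events is at most

$$Cn^2e^{-ch}+\sum_{k\ge2}3k^{2-ch/r}\le e^{-c'm/r}$$

for an absolute $c'>0$. Outside these events, induction over rounds shows that the actual and ideal runs coincide.

*Step 4: Weights.* By (8) and (10), the entries of $X_j$ in the ideal run have conditionally Gaussian errors of variance at most $16t_j/h$. Consider an edge $ij$ with $i$ finished first. Its last estimate comes from $i$ if $t_i\le t_j/100$, and from $j$ otherwise. In either case the level used is at most $100\min\{t_i,t_j\}$. A union bound over the entries completes part (a).

For part (b), we may take $G$ to be the support graph of $\mathbf Y$, since deleting edges does not increase $\mathsf S$. The ideal run now needs only $r\ge2\mathsf S$ to proceed, and all $\xi_j$ vanish. The cone argument gives $v=0$ for every node that the oracle declares ready. Equation (11) gives $v=0$ for every node that is not discarded. The only excluded events have total probability at most $Cn^2e^{-ch}\le e^{-c'm}$. ∎

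## Appendix D. Proof of Theorem 4.1

Almost surely, $\mathbf B$ is in *general position*: every set of at most $m$ columns is independent.

*Achievability.* Let $m=m_0$ and $G'\in\mathsf C(n,\mu,K)$. We claim that $G'+uv$ has degeneracy below $m$ for every pair $uv$. Otherwise it has at least $m+1$ nodes of degree at least $m$. There are two cases.

- If $K\ge\mu$, all these nodes have degree at least $m-1>\mu$ in $G'$. This contradicts $m\ge K$.
- If $K<\mu$, at least $m-1=\mu$ of them have degree at least $\mu+1$ in $G'$. This contradicts $K<\mu$.

The claim also holds for the class of degeneracy at most $d$ when $m=d+2$. It is the only property of the class used below.

In general position, $\mathbf X\mapsto\mathbf B\mathbf X$ is injective on $\mathcal L(G'+uv)$. Indeed, let $U$ index the nonzero columns of a nonzero $\mathbf X$. Some $j\in U$ has fewer than $m$ neighbors in $U$. By symmetry, $X_j$ has at most $m$ nonzero entries, so $\mathbf BX_j\ne0$.

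Fix the true matrix $\mathbf Y$. If $\mathbf Y\in\mathcal L(G')$, injectivity makes it the only solution of (1) in that space. Otherwise choose a non-edge $uv$ of $G'$ with $Y_{uv}\ne0$, and fix $\mathbf B_0$ in general position. By injectivity, there is $\mathbf \Lambda\perp\mathbf B_0\mathcal L(G')$ such that $\mathbf W=\mathbf B_0^\top\mathbf \Lambda+\mathbf \Lambda^\top\mathbf B_0$ has $W_{uv}\ne0$.

For any invertible diagonal $\mathbf D$, we have $\mathbf D\mathcal L(G')\mathbf D=\mathcal L(G')$, and so $\mathbf \Lambda\mathbf D\perp\mathbf B_0\mathbf D\mathcal L(G')$. On the other hand,

$$2\langle\mathbf \Lambda\mathbf D,\mathbf B_0\mathbf D\mathbf Y\rangle=\sum_{i,j}D_{ii}D_{jj}W_{ij}Y_{ij}$$

is a nonzero polynomial in $\mathbf D$. Hence some $\mathbf B=\mathbf B_0\mathbf D$ is injective on $\mathcal L(G')\oplus\mathbb R\mathbf Y$. This property is certified by a nonzero minor, so it holds for almost every $\mathbf B$. Then (1) has no solution in $\mathcal L(G')$.

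There are finitely many $G'$. Thus $\mathbf Y$ is almost surely the only solution in the class.

*Converse.* It suffices to take $m=m_0-1$. Consider symmetric matrices supported on a fixed set $U$ of $m_0$ nodes. The kernel of $\mathbf B_U$ is spanned by a vector $z$ with no zero entry. The symmetric matrices that $\mathbf B_U$ annihilates are exactly the multiples of $zz^\top$.

Choose two distinct positions $f,f'$ on or above the diagonal, both off-diagonal if $m_0\ge3$. Let $\mathcal L_f$ and $\mathcal L_{f'}$ be the spaces in which the respective entry vanishes. All their members have graphs in the class. Indeed, either the clique on $U$ is in the class, or $m_0=\mu+2$ and $K\ge\mu$. In the latter case, the clique minus an edge has exactly $\mu$ hubs.

Both spaces are complements of $\mathbb Rzz^\top$, so $\mathbf B$ maps them bijectively onto the same space. Standard Gaussian priors on them therefore give mutually absolutely continuous laws of $(\mathbf A,\mathbf B)$. The priors themselves are mutually singular, so almost sure recovery is impossible.

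Finally, suppose $m<\max\{\mu+1,K\}$. The clique on $m+1$ nodes is then in the class. Under a Gaussian prior on its weights and diagonal, the posterior is nonatomic along $zz^\top$. Every estimator thus succeeds with probability zero. ∎

## Appendix E. Proof of Theorem 4.2

Since $\ln(1+s)\le s$, we have

$$s\Psi\ge\ln(en),\qquad\Gamma^2\le n\Psi. \tag{12}$$

In particular, the assumptions of part (b) imply $\Gamma=o(n)$.

### E.1 Converse

Suppose that $m$ measurements suffice.

*The term $\mu+K$.* If $m<\max\{\mu+1,K\}$, take a clique on $m+1$ nodes, let $F$ be one of its edges, and let $G_0$ consist of the others. The matrix $zz^\top$ of Appendix D gives (5) with $J=\delta=0$. This contradicts Lemma 2.

*The term $\Psi$.* Fix $\ell\le\mu$, and let $N\ge4$ be the number of graphs of maximum degree at most $\ell$. Take $\ell+1$ disjoint blocks of $p=\lfloor n/(\ell+1)\rfloor$ nodes. Between each pair of blocks, place either a perfect matching or no edge. This shows that

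$$\ln N\ge\binom{\ell+1}2\ln(p!+1)\ge cn\ell\ln(en/\ell).$$

Choose one of the $N$ graphs uniformly, with weights $\sqrt s$ and zero diagonal. Each entry of $\mathbf A$ has variance at most $1+\ell s$. Fano's inequality and the Gaussian entropy bound give

$$\tfrac16\ln N\le\tfrac23\ln N-\ln2\le I(G;\mathbf A\mid\mathbf B)\le\tfrac{mn}2\ln(1+\ell s).$$

Hence $m\ge c\Psi$.

*The term $\Gamma$.* Let $K\ge2$, and fix a set $\mathcal K$ of $k=\max\{2,\kappa\}$ nodes. If $\mu\ge2$, join each of them to all $D=n-k$ nodes outside $\mathcal K$. If $\mu=1$, give each of the two nodes $D=\lfloor(n-2)/2\rfloor$ private leaves. Call this graph $G_0$, and write $L_u$ for the neighborhood of $u\in\mathcal K$. Let $F$ consist of all pairs in $\mathcal K$. Every graph $G_0+F'$ is in the class.

Suppose $D\ge m$. Given $\theta$, define a symmetric $\mathbf H\in\mathcal L(G_0)$ with zero diagonal by

$$H_{L_u,u}=-\mathbf B_{L_u}^+\mathbf B\Theta_u\qquad(u\in\mathcal K).$$

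The columns of $\mathbf B(\mathbf \Theta+\mathbf H)$ indexed by $\mathcal K$ vanish. The others form $\mathbf B_{\mathcal K}\mathbf H_{\mathcal K,\mathcal V\setminus\mathcal K}$. Their squared Frobenius norm is at most $2\|\mathbf B_{\mathcal K}\|^4\max_u\|\mathbf B_{L_u}^+\|^2\|\theta\|^2$. By (G1), whenever $\sqrt D>\sqrt m+1+\lambda$, condition (5) holds with

$$J=\frac{2(\sqrt m+\sqrt k+1+\lambda)^4}{(\sqrt D-\sqrt m-1-\lambda)^2},\qquad\delta=6e^{-\lambda^2/2}. \tag{13}$$

We already know that $k\le m$. If $m\le c_1n$ for a small absolute $c_1$, take $\lambda=3$ to obtain $J\le Cm^2/n$ and $\delta\le0.1$. Lemma 2 and (6) then give $m\ge c\Gamma$. If $m>c_1n$, then $m^2\ge cn\Psi\ge c\Gamma^2$ by (12).

*The sharp constant.* In the setting of part (b), take $m=\lfloor(1-\epsilon)\sqrt8\,\Gamma\rfloor$ and $\lambda=m^{1/4}$. Since $k=\kappa=o(m)$ and $m=o(n)$, equation (13) gives $J=(2+o(1))m^2/n$ and $\delta=o(1)$. Consequently,

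$$1-\Phi(\sqrt{sJ}/2)=\kappa^{-2(1-\epsilon)^2+o(1)}.$$

As $|F|=\binom\kappa2$, the success bound of Lemma 2 tends to zero.

### E.2 Finding the Low-Degree Nodes

**Lemma 3.** *If $m\ge C(\mu+\Psi)$, then the nodes of degree at most $\mu$, and their neighborhoods, can be found with error probability at most $1/(10n)$.*

*Proof.* Split the rows into halves of size $h\ge2(\mu+2)$, and fix a node $j$. For $T\subseteq\mathcal V\setminus\{j\}$, the regression of $A_j$ on the columns $T\cup\{j\}$ falls under (G4), with error variance

$$\sigma_T^2=1+\sum_{i\notin T\cup\{j\}}Y_{ij}^2.$$

Let $\hat\sigma_T^2$ be the residual sum of squares divided by its degrees of freedom $\nu$. For all sets used below, $\nu\ge h/2$. Put $\alpha=6(1+s)^{1/14}$ and proceed as follows.

1. On the first half, choose a smallest set $T$ with $|T|\le\mu$ and $\hat\sigma_T^2\le\alpha$.
2. On the second half, check that $\hat\sigma_T^2\le\alpha^5$.
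3. On the second half, regress on $T\cup\{i,j\}$ for each $i\ne j$. Declare $i$ a neighbor if its coefficient exceeds $\sqrt s/2$ in absolute value.

Declare $j$ a hub if either of the first two steps fails, or if more than $\mu$ neighbors are found.

Suppose that $j$ has degree at most $\mu$. By (G3), its true neighborhood satisfies the inequality in step 1, except with probability $e^{-\alpha\nu/4}\le(1+s)^{-ch}$. The chosen $T$ is then no larger than this neighborhood. At most $(en/\ell)^{2\ell}$ such sets miss exactly $\ell\ge1$ neighbors. Any one of them with $\sigma_T^2>\alpha^4$ satisfies the inequality with probability at most

$$(e\alpha/\sigma_T^2)^{\nu/2}\le\sigma_T^{-\nu/2}\le(1+\ell s)^{-h/8}.$$

Since $h\ge C\Psi$, a union bound gives $\sigma_T^2\le\alpha^4$ except with probability $(en)^{-10}$. Step 2 then succeeds except with probability $(1+s)^{-ch}$.

Now let $j$ be arbitrary, and condition on the first half. If $\sigma_T^2>\alpha^7$, step 2 succeeds with probability at most $\alpha^{-\nu/2}\le(1+s)^{-ch}$. If $\sigma_T^2\le\alpha^7$, then by (G4) a given decision in step 3 is wrong with probability at most

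$$\Big(1+\frac s{4\cdot6^7\sqrt{1+s}}\Big)^{-h/4}\le(1+s)^{-ch}.$$

The last inequality uses concavity of the logarithm and $1+s/\sqrt{1+s}\ge\sqrt{1+s}$. Finally, $h\ge C\Psi$ implies $(1+s)^{-ch}\le(en)^{-10}$. A union bound over $i$ and $j$ proves the lemma. ∎

### E.3 Finding the Edges Between Hubs

Assume $m\ge C(\mu+K+\Psi)$. Lemma 3 determines everything except the edges inside the hub set $\mathcal K$. This settles the case $|\mathcal K|\le1$. Otherwise we apply the following estimator to all $m$ rows. We analyze it with the true sets and add the error of Lemma 3, so no independence between the stages is needed.

For a non-hub $i$, let $S_i$ consist of $i$ and its neighbors. Put $X_i=\mathbf B_{S_i}^+A_i$ and $\omega_i=\|\mathbf B_{S_i}^+\|^2$. For a hub $u$, let $L_u$ be its set of non-hub neighbors, and put $D_u=|L_u|$. Let $p_v$ be the row of $\mathbf B_{\mathcal K}^+$ indexed by $v$. For distinct hubs $u,v$, define

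$$\hat Y_{vu}=\Big\langle p_v,\,A_u-\sum_{i\in L_u}(X_i)_ub_i\Big\rangle=Y_{vu}+\langle p_v,Z_u\rangle-\sum_{i\in L_u}(\mathbf B_{S_i}^+Z_i)_u\langle p_v,b_i\rangle.$$

Given $\mathbf B$, the vectors $\mathbf B_{S_i}^+Z_i$ are independent of one another and of $Z_u,Z_v$, with covariances at most $\omega_i\mathbf I$. Hence the error of $\beta\hat Y_{vu}+(1-\beta)\hat Y_{uv}$ is a centered Gaussian variable of variance at most $\beta^2V_{uv}+(1-\beta)^2V_{vu}$, where

$$V_{uv}=\|p_v\|^2\Big(1+\sum_{i\in L_u}\omega_ig_{vi}^2\Big),\qquad g_{vi}=\frac{\langle p_v,b_i\rangle}{\|p_v\|}.$$

**Lemma 4.** *For each $\eta\in(0,1]$ there are $c_\eta,C_\eta>0$ with the following property. If $m\ge C_\eta(\mu+K)$, then with probability at least $1-e^{-c_\eta m}$, all distinct hubs satisfy $V_{uv}\le(1+\eta)(D_u+m)/m^2$.*

*Proof.* Put $\eta'=\eta/10$. For fixed $v$, the variables $g_{vi}$ with $i\notin\mathcal K$ are IID standard normal. By (G1), each of

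$$\|p_v\|^2\le\frac{1+\eta'}m,\qquad\sum_{i\in L_u}g_{vi}^2\le(1+\eta')D_u+\eta'm,\qquad\omega_i\le\frac{1+\eta'}m$$

fails with probability at most $2e^{-c'm}$, where $c'>0$ depends only on $\eta$.

We cannot take a union bound over $i$, since $m$ may be much smaller than $\ln n$. Instead, use $\omega_i\le\operatorname{tr}(\mathbf B_{S_i}^\top\mathbf B_{S_i})^{-1}$ and (G4) to obtain

$$(\mathbb E\,\omega_i^4)^{1/4}\le\frac{\mu+1}{m-\mu-8}\le1.$$

Hölder's inequality gives

$$\mathbb E\big[\omega_ig_{vi}^2\,\mathbf 1\{\omega_i>(1+\eta')/m\}\big]\le Ce^{-c'm/2}.$$

By Markov's inequality, the exceptional indices contribute at most $\eta'D_u/m$ to $\sum_{i\in L_u}\omega_ig_{vi}^2$, except with probability $Cme^{-c'm/2}/\eta'$. Take a union bound over the at most $m^2$ pairs of hubs. On the remaining event,

$$V_{uv}\le(1+\eta')(1+4\eta')\frac{D_u+m}{m^2}\le(1+\eta)\frac{D_u+m}{m^2}.\qquad∎$$

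Average $\hat Y_{vu}$ and $\hat Y_{uv}$ with weights proportional to $(D_u+m)^{-1}$ and $(D_v+m)^{-1}$. Declare an edge if the average exceeds $\sqrt s/2$ in absolute value. On the event of Lemma 4, this decision is wrong with conditional probability at most $\pi_u\pi_v$, where

$$\pi_u=\exp\Big(-\frac{sm^2}{8(1+\eta)(D_u+m)}\Big).$$

Put $a=sm^2/[8(1+\eta)(n+m)]$, and suppose $a\ge1$. If $D_u\le m$, then $\pi_u\le e^{-sm/32}$. Otherwise $x=(D_u+m)/(n+m)$ is at most $\min\{1,2D_u/n\}$, and $\pi_u=e^{-a/x}\le xe^{-a}$. Each non-hub has at most $\kappa$ hub neighbors, so $\sum_uD_u\le\kappa n$. The total error probability is therefore at most

$$\frac1{10n}+e^{-c_\eta m}+\big(ne^{-sm/32}+2\kappa e^{-a}\big)^2. \tag{14}$$

For part (a), take $\eta=1$ and $m\ge C_3(\mu+K+\Psi+\Gamma)$ with $C_3\ge1$. By (12), $sm\ge C_3\ln(en)$. Moreover,

$$a\ge\frac1{32}\min\Big\{\frac{sm^2}n,\ sm\Big\}\ge\frac{C_3}{32}\ln(1+\kappa).$$

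Thus (14) is below $1/3$ when $C_3$ is large.

For part (b), take $\eta=\epsilon$ and $m=\lceil(1+\epsilon)\sqrt8\,\Gamma\rceil$. Then $m=o(n)$ and $m/(\mu+K+\Psi)\to\infty$. It follows that $sm/\ln n\to\infty$ and $a\ge(1+\epsilon-o(1))\ln\kappa$. Every term of (14) tends to zero. Larger values of $m$ are handled by discarding rows. ∎
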